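# Sharp Out-of-Sample Guarantees for Robust Inventory Planning and Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2026) plan inventory and advertising for $N$ products from $S$ weeks of data with an estimate-then-robustify (ETR) model. They prove that the true expected profit is at least the target minus the fragility times a radius of order $S^{-1/(3N)}$. We determine the optimal order of this radius. Under weaker assumptions and for any estimator, its sampling part can be reduced to $\sqrt{(N\log N+\log(1/\delta))/S}$ at confidence $1-\delta$, whatever the costs, advertising effects and click support. A matching lower bound shows that even the factor $\log N$ is necessary. For least squares, we also reduce the estimation part by a factor of order $\sqrt N$ and show that the result is attained. When advertising effects and click costs are bounded in norm, we remove $N$ from the sampling part altogether. This last bound yields a guarantee for the box-supported model that is solved in practice, which the original theorem does not cover.

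## 1. Introduction

An online retailer commits to stock levels and advertising campaigns before the first click of the season. Clicks on one product change the sales and returns of others, and these effects must be learned from a short history. Zhang et al. (2026) address this problem with the ETR model. It fits linear equations for net demand and returns and fixes a profit target $\tau$. It then selects the plan with the smallest fragility $\kappa$, the shortfall from the target per unit of Wasserstein distance from the data. Their main theorem states that, with probability at least $1-\delta$,

$$\text{true expected profit}\ \ge\ \tau-\kappa\,\Gamma. \tag{1}$$

We call $\Gamma$ the *radius*. Their radius contains the Wasserstein error of an empirical distribution in dimension $3N$, so it decays as $S^{-1/(3N)}$. With ten products, halving that term takes $2^{30}$ times as much data. The radius also grows quadratically with the advertising effects. Finally, the theorem needs an unrestricted error support, whereas their conic programs confine the errors to a box built from the residuals. We therefore ask two questions:

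(a) What is the smallest radius that makes (1) valid for all costs, advertising effects and click supports?

(b) When can the dependence on $N$ be removed, and does a guarantee hold for the box-supported model?

We make three contributions.

1. *A universal guarantee.* We prove (1) with a sampling term of order $\sqrt{N\log N/S}$ that does not involve the advertising effects. The prediction error enters with coefficient one (Theorem 1). For least squares, we save a further factor of order $\sqrt N$ in that error (Corollary 1).

2. *A dimension-free guarantee.* We give a second, two-sided bound whose sampling term has no explicit dependence on $N$ (Theorem 2). It implies (1) for the box-supported model, with that model's own fragility, under an explicit condition (Corollary 2).

3. *Optimality.* We construct instances on which optimal ETR solutions attain each of these rates up to a constant (Theorem 3). In particular, $N\log N$ cannot be replaced by the number of decision variables.

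### 1.1 Related Work

Three lines of research are relevant. The first derives certificates from the Wasserstein concentration inequality of Fournier and Guillin (2015). It includes distributionally robust optimization (Mohajerin Esfahani and Kuhn 2018), its residuals-based versions (Kannan et al. 2024, Zhu et al. 2024), and robust satisficing (Long et al. 2023, Li et al. 2024, Zhang et al. 2026). The resulting exponents deteriorate with the dimension. We borrow two devices from this literature: rewriting the robust constraint as an infimal convolution, and pairing each residual with the true error of the same week.

The second line obtains root-$S$ rates. For $d$ parameters, the covering bound of Gao (2023) gives a radius of order $\sqrt{d\log S/S}$ together with an additive remainder. It requires sub-Gaussian data, a bounded parameter set, and a Lipschitz norm attained at infinity. Azizian et al. (2023) and Le and Malick (2024) avoid the remainder on compact spaces, with constants that depend on the loss family. Closest to our setting, Li et al. (2026) prove a root-$S$ excess-loss bound for robust satisficing with bounded losses on a bounded domain. Their statistical term is additive and does not scale with the fragility. Theorem 1 has no remainder, no $\log S$, and no boundedness or growth condition, and its sampling constant depends only on the tails of the data.

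The third line concerns the complexity of function classes. Xie et al. (2024) apply Vapnik–Chervonenkis theory to inventory policies. Our cell-counting argument follows Goldberg and Jerrum (1995). Maass (1994) showed that the logarithm produced by such counts can be necessary for neural networks. Our lower bound needs its own construction, because only the stock levels vary and profit is concave in them. Theorem 2 is similar in spirit to the dimension-free bounds of Boedihardjo (2024) for one-dimensional projections.

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\odot$ for the entrywise product, and $\Phi$ for the standard normal distribution function. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$. For a distribution $P$, we write $Pf$ for the expectation of $f$. The letter $C$ denotes a universal constant that may change between occurrences. Throughout, $\delta\in(0,1)$ and $\ell:=\log(e/\delta)\le S$.

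## 2. Inventory Planning and Advertising Problem

We use the model of Zhang et al. (2026). The retailer chooses stock $x\in\mathcal X\subseteq\mathbb R_+^N$ and campaigns $y\in\mathcal Y\subseteq\{0,1\}^N$. Net demand $d^1$ and returns $d^2$ are

$$d^j=\Theta^j(v^j,\,y\odot\xi)+\epsilon^j,\qquad \Theta^j=(A^j,B^j),\qquad j=1,2.$$

Here $v^j\in\mathbb R^{J_j}$ are observed covariates, $\xi\in\mathbb R_+^N$ are potential clicks, and $B^j\in\mathbb R^{N\times N}$ contains the advertising effects. The vector $z=(\xi,\epsilon^1,\epsilon^2)$ has an unknown law $P^\star$, and its coordinates may be arbitrarily dependent. We use the norm $\|z\|=\|\xi\|_2+\|\epsilon^1\|_2+\|\epsilon^2\|_2$.

Let $p,c,h,\alpha,\gamma,k$ be the positive vectors of prices and of procurement, holding, backlog, return and click costs. Profit is

$$\begin{aligned}\Pi(x,y,z)={}&(p-\alpha)^\top d^1-(\alpha+\gamma)^\top d^2-(h+\alpha)^\top(x-d^1-d^2)^+\\&+(\alpha-c)^\top x-k^\top(y\odot\xi),\end{aligned} \tag{2}$$

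and the true expected profit is $V(x,y)=P^\star\Pi(x,y,\cdot)$.

**Assumption 1 (Data).** The vectors $z_s=(\xi_s,\epsilon^1_s,\epsilon^2_s)$, $s\in[S]$, are independent with law $P^\star$. The retailer observes $v_s^j$, $y_s$, $\xi_s$ and $d_s^j=\Theta^j\phi_s^j+\epsilon_s^j$, where $\phi_s^j=(v_s^j,\,y_s\odot\xi_s)$.

**Assumption 2 (Tails).** For some fixed $z_0$ and $K>0$, we have $\mathbb E\exp(\|z-z_0\|/K)\le2$.

Zhang et al. assume $\varpi=\mathbb E\exp(\|z\|^q)<\infty$ for some $q>1$. Then $\mathbb E e^{\|z\|}\le e\varpi$, and Jensen's inequality gives Assumption 2 with $z_0=0$ and $K=2\log(e\varpi)$.

## 3. Preliminaries

### 3.1 Estimate-then-Robustify Model

Take any estimate $\hat\Theta^j=(\hat A^j,\hat B^j)$, with residuals $\hat\epsilon_s^j=d_s^j-\hat\Theta^j\phi_s^j$. Let $\hat P$ be the empirical law of $\hat z_s=(\xi_s,\hat\epsilon_s^1,\hat\epsilon_s^2)$. Let $\hat\Pi$ be (2) with $\hat\Theta$ in place of $\Theta$, and put $\hat V(x,y)=\hat P\,\hat\Pi(x,y,\cdot)$.

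Given a support $\mathcal Z$ containing every $\hat z_s$, ETR minimizes $\kappa\ge0$ over $(x,y)\in\mathcal X\times\mathcal Y$ subject to

$$P\,\hat\Pi(x,y,\cdot)\ \ge\ \tau-\kappa\,\Delta(P,\hat P)\quad\text{for every law $P$ on $\mathcal Z$ with finite mean}. \tag{3}$$

Here $\Delta$ is the type-1 Wasserstein distance. We call $\mathcal Z$ *cylindrical* if $\mathcal Z=\mathcal Z_\xi\times\mathbb R^{2N}$ and $P^\star[\xi\in\mathcal Z_\xi]=1$. With inner maxima taken entrywise, define

$$\kappa_0=\max\Big\{\big\|\max\{|p-\alpha|,\,p+h\}\big\|_2,\ \big\|\max\{\alpha+\gamma,\,|h-\gamma|\}\big\|_2\Big\}>0.$$

**Proposition 1 (Fragility Floor).** *For fixed decisions and clicks, $\Pi$ and $\hat\Pi$ are $\kappa_0$-Lipschitz in $(\epsilon^1,\epsilon^2)$. If $\mathcal Z$ is cylindrical, every feasible solution of ETR has $\kappa\ge\kappa_0$.*

All proofs are in the E-Companion.

### 3.2 The Existing Guarantee

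Put $u_s^j(y)=(v^j-v_s^j,\,(y-y_s)\odot\xi_s)$ and $D=1+\|B^1\|_{\rm F}+\|B^2\|_{\rm F}$. When the matrices $\Sigma^j=\frac1S\sum_s\phi_s^j\phi_s^{j\top}$ are positive definite, let

$$R(y)=\max_s\sum_j\|(\Sigma^j)^{-1/2}u_s^j(y)\|_2,\qquad \Lambda=\sum_j\|(\Sigma^j)^{-1/2}\|_{\rm op},$$

$$\Gamma_1=\max_j\|(\hat\Theta^j-\Theta^j)(\Sigma^j)^{1/2}\|_{\rm F}.$$

For cylindrical supports, Theorem 1 of Zhang et al. (2026) gives (1) with

$$\Gamma=(D+\Lambda\Gamma_1)\,\big(R(y)\Gamma_1+D\,\Gamma_2\big),\qquad \Gamma_2=\Big(\frac{\log(2\beta_1/\delta)}{\beta_2S}\Big)^{1/(3N)}, \tag{4}$$

once $S\ge\log(2\beta_1/\delta)/\beta_2$. The constants $\beta_1,\beta_2$ depend on $q$, $\varpi$ and $N$.

## 4. Sharp Guarantees for the Estimate-then-Robustify Model

We measure the quality of an estimate by

$$\mathcal E(y)=\frac1S\sum_{s,j}\|(\hat\Theta^j-\Theta^j)u_s^j(y)\|_2,\qquad \beta=\sum_j\|\hat B^j-B^j\|_{\rm op}.$$

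Neither quantity requires $\Sigma^j$ to be invertible. When it is, define $\Gamma_{\rm op}$ like $\Gamma_1$ but with the spectral norm. Then

$$\mathcal E(y)\le R(y)\Gamma_{\rm op},\qquad \beta\le\Lambda\Gamma_{\rm op},\qquad \Gamma_{\rm op}\le\Gamma_1. \tag{5}$$

### 4.1 Universal Finite-Sample Guarantee

**Theorem 1 (Universal Radius).** *Let Assumptions 1 and 2 hold and let $\mathcal Z$ be cylindrical. With probability at least $1-\delta$, simultaneously for all estimates, all targets and all feasible solutions $(x,y,\kappa)$ of ETR,*

$$V(x,y)\ \ge\ \tau-\kappa\,\big[\mathcal E(y)+(1+\beta)\,\Gamma_S\big],\qquad \Gamma_S=CK\sqrt{\frac{N\log(2N)+\ell}{S}}. \tag{6}$$

*If Assumption 2 is weakened to $\mathbb E\|z-z_0\|^2\le K^2$, the same holds with $1/\delta$ in place of $\ell$.*

By (5), the radius in (6) is at most $R(y)\Gamma_1+(1+\Lambda\Gamma_1)\Gamma_S$. Compared with (4), both factors of $D$ disappear, the estimation term loses its multiplier, and $S^{-1/(3N)}$ becomes $S^{-1/2}$. For fixed $K$ and $\delta$, bringing the sampling term down to $\varepsilon$ takes $O(N\log(2N)/\varepsilon^2)$ weeks instead of order $\varepsilon^{-3N}$. The statement is simultaneous, so it covers cross-validated targets and conservative approximations of ETR.

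The proof rests on one observation. Constraint (3) supplies a Lipschitz function that lies below the profit and has a large sample mean. Controlling all Lipschitz functions leads to the rate in (4). However, a *clipped copy of the profit itself* always fits between this function and the profit. After rescaling, the clipped copies have the common envelope $\|z-z_0\|$ and pseudo-dimension $O(N\log N)$, regardless of the scale of the profit.

**Corollary 1 (Least Squares).** *In the setting of Theorem 1, suppose each $\Sigma^j$ is positive definite. Suppose that, conditionally on $(\phi_s^j)_{s\in[S]}$, the errors $\epsilon_s^j$ are independent and satisfy $\mathbb E\exp(a^\top\epsilon_s^j)\le\exp(\sigma^2\|a\|_2^2/2)$ for all $a$. Let $\hat\Theta$ be the least-squares estimate, and put*

$$\bar m=N+\max\{J_1,J_2\},\qquad \bar\Gamma=\sigma\sqrt{\frac{36\bar m+8\log(4/\delta)}{S}}.$$

*With probability at least $1-\delta$, every feasible solution satisfies*

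$$V(x,y)\ge\tau-\kappa\,\big[R(y)\bar\Gamma+(1+\Lambda\bar\Gamma)\Gamma_S\big].$$

Under the same conditions, Corollary 1 of Zhang et al. uses a bound of order $\sigma\sqrt{N\bar m/S}$ where ours is of order $\sigma\sqrt{\bar m/S}$.

### 4.2 Dimension-Free Guarantee and Box Supports

The next bound trades the dependence on $N$ for a dependence on the size of the advertising effects and click costs.

**Theorem 2 (Dimension-Free Bound).** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, for all estimates and all $(x,y)$,*

$$|\hat V(x,y)-V(x,y)|\ \le\ \rho(y):=\kappa_0\,\mathcal E(y)+CK(\kappa_0D+\|k\|_2)\sqrt{\ell/S}. \tag{7}$$

*On this event, if $\mathcal Z$ is cylindrical, every feasible solution of ETR satisfies*

$$V(x,y)\ge\tau-\kappa\Big[\mathcal E(y)+CK\big(D+\|k\|_2/\kappa_0\big)\sqrt{\ell/S}\Big]. \tag{8}$$

The sampling term involves no union bound over the $2^N$ campaign vectors and no bound on the stock levels. At the fitted coefficients and costs of the ten-product case study of Zhang et al., $D+\|k\|_2/\kappa_0$ is below $1.3$.

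For any support, taking $P=\hat P$ in (3) gives $\hat V(x,y)\ge\tau$. Thus (7) shows that every feasible plan is within $(\sup\hat V-\tau)+2\max_y\rho(y)$ of the optimal profit.

The computations of Zhang et al. use the *box support*, the product of $\mathbb R_+^N$ and the smallest box containing the residuals. There the fragility may fall below $\kappa_0$, and $P^\star$ may put mass outside the support. A guarantee of the form (1) nevertheless holds.

**Corollary 2 (Box Support).** *Let $\mathcal Z$ be the box support and suppose $p>\alpha$ entrywise. Let $\underline\epsilon$ be the entrywise minimum of the $\hat\epsilon_s^1$, and put*

$$\hat M=\frac1S\sum_s(p-\alpha)^\top(\hat\epsilon_s^1-\underline\epsilon),\qquad \hat W=\frac1S\sum_s\|\hat\epsilon_s^1-\underline\epsilon\|_2.$$

*On the event (7), every feasible solution with $\rho(y)\le\hat M$ satisfies*

$$V(x,y)\ \ge\ \tau-\kappa\,\rho(y)\frac{\hat W}{\hat M}\ \ge\ \tau-\frac{\kappa\,\rho(y)}{\min_n(p_n-\alpha_n)}.$$

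The case study has $\alpha=0.3p$, so the price condition holds there. The condition $\rho(y)\le\hat M$ says that the box is wide enough to absorb the statistical error. Some such condition is needed. If all residuals coincide and nothing is advertised, then $\kappa=0$ is feasible at $\tau=\hat V(x,0)$, although a rare unseen shock may lower the true profit.

### 4.3 Optimality of the Guarantees

We say that an instance *forces* the radius $\underline\Gamma$ with a given probability if, for some deterministic target, the following holds with at least that probability: ETR has an optimal solution, and every optimal solution has $\kappa>0$ and $V(x,y)\le\tau-\kappa\underline\Gamma$. On that event, (1) fails for every smaller radius.

**Theorem 3 (Lower Bounds).** *There are universal constants $c_0>0$ and $N_0$ such that the following instances exist whenever $S\ge N\ge N_0$. Each has a cylindrical support, satisfies Assumptions 1 and 2 with $K=3$, and has almost surely positive definite $\Sigma^j$. In (i)–(iii), $\hat\Theta=\Theta$.*

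*(i) If $S\ge N\log N$, an instance forces $c_0\sqrt{N\log N/S}$ with probability $3/4$.*

*(ii) For each integer $m\in[64,N/2]$, an instance with $D=1$ and $\|k\|_2/\kappa_0\le2\sqrt m$ forces $c_0\sqrt{m/S}$ with probability $3/4$.*

*(iii) For $\delta<1/2$, an instance forces $\Phi^{-1}(1-\delta)/\sqrt S$ with probability $\delta$.*

*(iv) If $N$ divides $S$, an instance of Corollary 1 with $\sigma=1$ and $\bar m=N$ forces $c_0\max_yR(y)\sqrt{N/S}$ with probability $3/4$.*

Parts (i) and (iii) answer question (a). Among sampling terms that depend only on $N,S,\delta$ and $K$, the term $\Gamma_S$ has the optimal order. Part (ii) shows that (8) is sharp for fixed $\delta$ while $D+\|k\|_2/\kappa_0$ is at most of order $\sqrt N$. Part (iv) shows that the leading estimation term in Corollary 1 is attained.

The logarithm in (i) comes from the $N!$ ways of assigning $N$ stock levels to $N$ similar products. We arrange for all assignments to have the same true profit, while one of them fits order $N\log N$ random signs in the data at the minimum fragility $\kappa_0$. By Proposition 1, that assignment remains optimal if the decision sets are enlarged to $\mathbb R_+^N$ and $\{0,1\}^N$. The logarithm is therefore also needed in a guarantee for all optimal solutions of the unconstrained problem.

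## 5. Concluding Remarks

For fixed tails and confidence, the optimal universal sampling radius for ETR is of order $\sqrt{N\log N/S}$. It improves to $S^{-1/2}$ when $D+\|k\|_2/\kappa_0$ is bounded. Neither bound requires any change to the optimization model.

Several questions remain. First, we have not optimized the universal constants, which matter for short histories. Second, the instance in Theorem 3(i) has coefficients that are polynomially large in $N$. Between that regime and the one in Theorem 3(ii), our upper and lower bounds differ by at most a factor of order $\sqrt{\log N}$. Third, like the original theorem, ours assume that potential clicks are available for every product and week, including weeks without a campaign.

---

# E-Companion: Proofs

Throughout, $P_S$ is the empirical law of the true vectors $z_1,\dots,z_S$, and $G(z)=\|z-z_0\|$. Assumption 2 gives $P^\star G^2\le2K^2$.

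## EC.1 Proof of Proposition 1

As a function of $(\epsilon^1,\epsilon^2)$, each of $\Pi$ and $\hat\Pi$ is a minimum of affine functions indexed by $I\subseteq[N]$. The slopes in $(\epsilon_n^1,\epsilon_n^2)$ are $(p_n+h_n,\,h_n-\gamma_n)$ for $n\in I$ and $(p_n-\alpha_n,\,-\alpha_n-\gamma_n)$ otherwise. Thus $\kappa_0$ is the largest Euclidean norm of the gradient of a piece in either block. This proves the Lipschitz claim.

Choose a piece and a block whose gradient $g$ has norm $\kappa_0$. Move that block of every $\hat z_s$ by $-tg/\kappa_0$. The resulting law $P_t$ lies on the cylindrical support and has $\Delta(P_t,\hat P)\le t$. Bounding the minimum by the chosen piece gives $P_t\hat\Pi\le\text{const}-\kappa_0t$. Letting $t\to\infty$ in (3) yields $\kappa\ge\kappa_0$. $\square$

## EC.2 Auxiliary Lemmas

**Lemma 1 (Concentration).** *Suppose that replacing any $z_s$ by $z_s'$ changes a statistic $Z$ by at most $L(G(z_s)+G(z_s'))/S$. Under Assumption 2, with probability at least $1-\delta/e$,*

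$$Z\le\mathbb EZ+4LK\sqrt{\ell/S}.$$

*Proof.* Let $W=(G(z)+G(z'))/(2K)$ for independent $z,z'\sim P^\star$. Convexity gives $\mathbb Ee^W\le2$. By Jensen's inequality, the Doob martingale differences $M_s$ of $Z$ satisfy

$$\mathbb E\big[|M_s|^i\mid z_1,\dots,z_{s-1}\big]\le(2LK/S)^i\,\mathbb EW^i.$$

Hence, for $0\le\lambda\le1$,

$$\mathbb E\big[e^{\lambda SM_s/(2LK)}\mid z_1,\dots,z_{s-1}\big]\le1+\lambda^2\sum_{i\ge2}\frac{\mathbb EW^i}{i!}\le e^{\lambda^2}.$$

Markov's inequality gives $Z-\mathbb EZ\le2LK(\lambda+\ell/(\lambda S))$ with probability at least $1-e^{-\ell}$. Take $\lambda=\sqrt{\ell/S}$. $\square$

For a function $f$, define its clipped version by $[f]=\max\{-G,\min\{f,G\}\}$. Let

$$\mathcal F=\big\{[a\Pi(x,y,\cdot)+b]:\ a>0,\ b\in\mathbb R,\ x\in\mathbb R^N,\ y\in\{0,1\}^N\big\},$$

$$Z_{\mathcal F}=\sup_{f\in\mathcal F}|P_Sf-P^\star f|.$$

The class uses the true parameters, so it does not depend on the data.

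**Lemma 2 (Lipschitz Minorants).** *Suppose $P^\star(\mathcal Z)=1$ and every $z_s\in\mathcal Z$. Let $F:\mathbb R^{3N}\to\mathbb R$ be $\lambda$-Lipschitz, with $\lambda>0$, and suppose $F\le\Pi(x,y,\cdot)$ on $\mathcal Z$. Then $V(x,y)\ge P_SF-\lambda Z_{\mathcal F}$.*

*Proof.* Put $F_0=F(z_0)$ and $f=[(\Pi(x,y,\cdot)-F_0)/\lambda]\in\mathcal F$. The function $(F-F_0)/\lambda$ lies between $-G$ and $G$. On $\mathcal Z$ it also lies below $(\Pi-F_0)/\lambda$. So on $\mathcal Z$ the lower clip is inactive and

$$F\ \le\ F_0+\lambda f\ \le\ \Pi(x,y,\cdot).$$

Therefore

$$V(x,y)\ge F_0+\lambda P^\star f\ge F_0+\lambda P_Sf-\lambda Z_{\mathcal F}\ge P_SF-\lambda Z_{\mathcal F}.\qquad\square$$

The *pseudo-dimension* of a class is the largest $m$ for which there are pairs $(z^{(i)},t_i)$, $i\in[m]$, such that the indicators $1\{f(z^{(i)})>t_i\}$ realize all $2^m$ patterns. We use the following standard result (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). A pointwise measurable class with pseudo-dimension at most $d\ge1$ and envelope $G$ satisfies

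$$\mathbb E\sup_f|P_Sf-P^\star f|\le C\sqrt{d\,P^\star G^2/S}. \tag{EC.1}$$

**Lemma 3 (Complexity).** $\mathbb EZ_{\mathcal F}\le C\sqrt{N\log(2N)\,P^\star G^2/S}$.

*Proof.* Fix $m$ pairs $(z^{(i)},t_i)$. The indicator $1\{[f](z^{(i)})>t_i\}$ is either constant in $f$ or equal to $1\{f(z^{(i)})>t_i\}$. It therefore suffices to count patterns without clipping.

Fix $y$. For each $n$, the $m$ values of $d_n^1+d_n^2$ cut the $x_n$-axis into at most $m+1$ intervals. On a product of such intervals, each $a\Pi(x,y,z^{(i)})+b$ is linear in $(ax,a,b)\in\mathbb R^{N+2}$. A linear space of dimension $N+2$ has pseudo-dimension at most $N+2$. By Sauer's lemma, it produces at most $(m+1)^{N+2}$ patterns.

Summing over cells and over $y$, all patterns can occur only if $2^m\le2^N(m+1)^{2N+2}$. This forces $m\le CN\log(2N)$. The class has envelope $G$ and is pointwise measurable by continuity in $(a,b,x)$, so (EC.1) applies. $\square$

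## EC.3 Proof of Theorem 1

Lemma 1 applies to $Z_{\mathcal F}$ with $L=1$. Together with Lemma 3, it gives $Z_{\mathcal F}\le\Gamma_S$ with probability at least $1-\delta/e$. Under the second-moment assumption, the Efron–Stein inequality gives $\operatorname{Var}Z_{\mathcal F}\le2K^2/S$, and Chebyshev's inequality gives the stated variant with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

Fix an estimate, a target and a feasible $(x,y,\kappa)$. By Proposition 1, $\kappa>0$. Define

$$\hat F(z)=\inf_{z'\in\mathcal Z}\big\{\hat\Pi(x,y,z')+\kappa\|z-z'\|\big\}.$$

Apply (3) to the empirical law of arbitrary points $z_1',\dots,z_S'\in\mathcal Z$, whose distance from $\hat P$ is at most $\frac1S\sum_s\|z_s'-\hat z_s\|$. Taking infima gives

$$\tau\le\frac1S\sum_s\hat F(\hat z_s). \tag{EC.2}$$

In particular, $\hat F$ is finite at the data. Hence it is finite everywhere and $\kappa$-Lipschitz. Also, $\hat F\le\hat\Pi(x,y,\cdot)$ on $\mathcal Z$.

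Let $T$ be the affine map that keeps $\xi$ and sends $\epsilon^j$ to $\epsilon^j+(\Theta^j-\hat\Theta^j)(v^j,\,y\odot\xi)$. It maps $\mathcal Z$ onto itself, is $(1+\beta)$-Lipschitz, and satisfies

$$\hat\Pi(x,y,Tz)=\Pi(x,y,z),\qquad \frac1S\sum_s\|Tz_s-\hat z_s\|=\mathcal E(y). \tag{EC.3}$$

The second identity uses $\hat\epsilon_s^j=\epsilon_s^j+(\Theta^j-\hat\Theta^j)\phi_s^j$.

Thus $F=\hat F\circ T$ is $\kappa(1+\beta)$-Lipschitz and lies below $\Pi(x,y,\cdot)$ on $\mathcal Z$. By (EC.2) and (EC.3), $P_SF\ge\tau-\kappa\mathcal E(y)$. Lemma 2 now gives (6). $\square$

## EC.4 Proof of Corollary 1

Fix $j$. Let $X$ and $E$ be the matrices with rows $\phi_s^{j\top}$ and $\epsilon_s^{j\top}$. The matrix $Q=X(X^\top X)^{-1/2}$ has orthonormal columns, and

$$(\hat\Theta^j-\Theta^j)(\Sigma^j)^{1/2}=S^{-1/2}E^\top Q.$$

Given $X$, for unit vectors $a$ and $b$, the variable $a^\top E^\top Qb$ exceeds $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. There are $1/4$-nets of the two unit spheres with at most $9^{2\bar m}$ pairs in total, and the spectral norm is at most twice the maximum over these pairs (Vershynin 2018, Sections 4.2 and 4.4).

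Take $t^2=2\sigma^2(2\bar m\log9+\log(4/\delta))$. A union bound over the pairs and over $j$ gives $\Gamma_{\rm op}\le2t/\sqrt S\le\bar\Gamma$ with probability at least $1-\delta/2$. Intersect this with the event of Section EC.3, which fails with probability at most $\delta/e$, and apply (5). $\square$

## EC.5 Proof of Theorem 2

The points $Tz_s$ and $\hat z_s$ have the same clicks. So Proposition 1 and (EC.3) give

$$|\hat V(x,y)-P_S\Pi(x,y,\cdot)|\le\kappa_0\mathcal E(y).$$

Let $Z=\sup_{x,y}|(P_S-P^\star)\Pi(x,y,\cdot)|$, with $x$ ranging over $\mathbb R^N$. The profit is $L$-Lipschitz in $z$, where $L=\kappa_0D+\|k\|_2$. By Lemma 1, (7) follows once we show $\mathbb EZ\le CLK/\sqrt S$.

*Step 1: decomposition.* Centering $z$ only shifts $x$ and adds a deterministic term to the profit, so assume $\mathbb Ez=0$. Put $w=h+\alpha$. For $n\in[N]$, let $b_n^\top$ be row $n$ of $B^1+B^2$, and let $e_n=\epsilon_n^1+\epsilon_n^2$. Also put

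$$b_0=B^{1\top}(p-\alpha)-B^{2\top}(\alpha+\gamma)-k,\qquad e_0=(p-\alpha)^\top\epsilon^1-(\alpha+\gamma)^\top\epsilon^2.$$

With $U_n=b_n^\top(y\odot\xi)+e_n$, and after shifting $x$, the random part of the profit is

$$U_0-\sum_{n\ge1}w_n(x_n-U_n)^+.$$

Define

$$H_n=\sum_m|b_{nm}\xi_m|+|e_n|,\qquad a_n=\sum_m|b_{nm}|\,\|\xi_m\|_{L^2}+\|e_n\|_{L^2}.$$

Then $|U_n|\le H_n$ for every $y$, and $\|H_n\|_{L^2}\le a_n$. Let $\varsigma_s$ be independent uniform signs. Bounding each coordinate separately gives

$$\mathbb E\sup_y|(P_S-P^\star)U_n|\le\frac{a_n}{\sqrt S},\qquad \mathbb E\sup_y\Big|\sum_s\varsigma_sU_n(y,z_s)\Big|\le a_n\sqrt S. \tag{EC.4}$$

*Step 2: one product.* Fix $n\ge1$ and write $U_s(y)=U_n(y,z_s)$ and $H_s=H_n(z_s)$. For $t\ge0$, we have $(U_s-t)^+=(U_s-\min\{t,H_s\})^+$.

The contraction inequality (Ledoux and Talagrand 1991, Section 4.2) states that $\mathbb E\sup_u\sum_s\varsigma_s\psi(u_s)\le\mathbb E\sup_u\sum_s\varsigma_su_s$ for 1-Lipschitz $\psi$, with $u$ ranging over any bounded set. With (EC.4), it gives

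$$\mathbb E\sup_{t\ge0,\,y}\sum_s\varsigma_s(U_s(y)-t)^+\le a_n\sqrt S+\mathbb E\sup_{t\ge0}\sum_s\varsigma_s\min\{t,H_s\}.$$

Condition on the data and order the $H_s$ increasingly. Then $\min\{t,H_s\}=\lambda_sH_s$ for a nonincreasing sequence $\lambda_s\in[0,1]$. Summation by parts bounds the last supremum by $\max_{0\le i\le S}\sum_{s\le i}\varsigma_sH_s$. By Lévy's maximal inequality, its conditional expectation is at most $(\sum_sH_s^2)^{1/2}$. The right-hand side is therefore at most $2a_n\sqrt S$.

Both one-sided suprema of $(P_S-P^\star)(U_n-t)^+$ are nonnegative, as one sees by letting $t\to\infty$. Symmetrizing each of them gives

$$\mathbb E\sup_{t\ge0,\,y}|(P_S-P^\star)(U_n-t)^+|\le8a_n/\sqrt S.$$

The same bound holds for $-U_n$. Now $(x_n-U_n)^+$ equals $x_n-U_n+(U_n-x_n)^+$ when $x_n\ge0$, and equals $(-U_n-|x_n|)^+$ when $x_n<0$. Hence

$$\mathbb E\sup_{x_n,\,y}|(P_S-P^\star)(x_n-U_n)^+|\le17a_n/\sqrt S.$$

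*Step 3: summation.* The total variance of each block of $z$ is at most $2K^2$. Also $\|w\|_2\le\|p+h\|_2+\|\alpha+\gamma\|_2\le2\kappa_0$. The Cauchy–Schwarz inequality gives $a_0\le CLK$ and

$$\sum_{n\ge1}w_na_n\le\sqrt2K\,\|w\|_2\big(\|B^1+B^2\|_{\rm F}+2\big)\le CLK.$$

This proves (7). Finally, feasibility gives $\hat V(x,y)\ge\tau$, and $\kappa\ge\kappa_0$ on a cylindrical support. So $V(x,y)\ge\tau-\kappa\rho(y)/\kappa_0$, which is (8). $\square$

## EC.6 Proof of Corollary 2

Put $t=\rho(y)/\hat M\in(0,1]$. Obtain $P$ from $\hat P$ by replacing each $\hat\epsilon_s^1$ with $(1-t)\hat\epsilon_s^1+t\underline\epsilon$. This law lies on the box support, and $\Delta(P,\hat P)\le t\hat W$. The slope of the profit in $\epsilon_n^1$ is at least $p_n-\alpha_n$, so $P\hat\Pi\le\hat V-t\hat M$. By (3) and (7),

$$\tau-\kappa t\hat W\le\hat V(x,y)-\rho(y)\le V(x,y).$$

The second inequality of the corollary follows from $\hat M\ge\hat W\min_n(p_n-\alpha_n)$, which holds because $\hat\epsilon_s^1-\underline\epsilon\ge0$. $\square$

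## EC.7 Proof of Theorem 3

In every instance there are no covariates, and each product has $p_n=3$, $\alpha_n=2$ and $c_n=h_n=\gamma_n=1$. Thus $\kappa_0=4\sqrt N$.

*Step 1: a criterion for (i) and (ii).* Consider an instance with zero errors, $\hat\Theta=\Theta$, $y_s=\mathbf 1$ and finitely many decisions. Suppose that, for some $m\le S$, it has two properties.

- The clicks are uniform on a set $\mathcal Z_\xi$ of $2m$ points $\xi(g,\varsigma)$, with $g\in[m]$ and $\varsigma=\pm1$. These points have norm at most $\sqrt2$ and mutual distance at least $1$.
- There is a constant $V_0$ such that each decision earns $V_0+\frac{\kappa_0}{2}\varsigma\nu_g$ at $\xi(g,\varsigma)$. We call the vector $\nu\in\mathbb R^m$ the *pattern* of the decision.

Every decision then has $V=V_0$. Let $(g_s,\varsigma_s)$ be the label of week $s$, and put $Y_g=\sum_{s:g_s=g}\varsigma_s$. Let $\nu_g^\star=\operatorname{sign}Y_g$, with ties broken by independent fair coins. Conditionally on $(g_s)$, these signs are independent and symmetric, so $\nu^\star$ is uniform on $\{\pm1\}^m$.

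We have $\mathbb EY_g^2=S/m$ and $\mathbb EY_g^4\le S/m+3(S/m)^2\le4(S/m)^2$. Hölder's inequality gives

$$\mathbb E|Y_g|\ge\frac{(\mathbb EY_g^2)^{3/2}}{(\mathbb EY_g^4)^{1/2}}\ge\frac12\sqrt{S/m}.$$

Changing one week changes $\sum_g|Y_g|$ by at most $2$, so this sum has variance at most $S$. By Chebyshev's inequality,

$$\sum_g|Y_g|\ge\tfrac14\sqrt{mS}\quad\text{with probability at least }1-16/m. \tag{EC.5}$$

Suppose (EC.5) holds and some decision has pattern $\nu^\star$. That decision has $\hat V\ge V_0+\theta$, where $\theta=\frac{\kappa_0}{8}\sqrt{m/S}$. Its profits at the $2m$ points differ by at most $\kappa_0$. With Proposition 1, this gives

$$\Pi(z')\ge\Pi(z_s)-\kappa_0\|z'-z_s\|\qquad\text{for all }z'\in\mathcal Z,\ s\in[S].$$

Integrating against couplings, we obtain

$$P\Pi+\kappa_0\Delta(P,\hat P)\ge V_0+\theta\qquad\text{for every $P$ in (3)}. \tag{EC.6}$$

To make $\Sigma^j$ positive definite, add to the clicks an independent perturbation that is uniform on $[0,\mu]^N$, and enlarge $\mathcal Z_\xi$ accordingly. Since $S\ge N$, the matrices are then positive definite almost surely. Every profit and distance above changes by $O(\mu)$, uniformly over data and decisions.

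Choose $\mu$ small enough that $\|\xi\|_2\le2$, that (EC.6) holds with $\theta/2$ in place of $\theta$, and that $V\le V_0+\theta/4$ for every decision. Then Assumption 2 holds with $K=3$. At the target $\tau=V_0+\theta/2$, the fragility $\kappa_0$ is feasible, and it is optimal by Proposition 1. Every optimal solution therefore satisfies

$$V\le\tau-\frac{\kappa}{32}\sqrt{m/S}. \tag{EC.7}$$

*Step 2: proof of (ii).* Let $\Theta=0$ and $\mathcal X=\{0\}$. Label $2m$ products by pairs $(g,\varsigma)$, and let $\xi(g,\varsigma)$ be the corresponding unit vectors. Give these products click cost $\kappa_0$ and all others click cost $1$. Then $D=1$ and $\|k\|_2\le2\kappa_0\sqrt m$.

Let $\mathcal Y$ consist of the decisions that advertise exactly the products $(g,-\nu_g)$, $g\in[m]$, for some $\nu\in\{\pm1\}^m$. Such a decision earns $-\frac{\kappa_0}{2}+\frac{\kappa_0}{2}\varsigma\nu_g$. All sign patterns are available, so (EC.7) holds with probability at least $1-16/m\ge3/4$.

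*Step 3: the instance for (i).* Put

$$r=\lfloor\tfrac13\log_2N\rfloor,\qquad n_1=\lfloor N/8\rfloor,\qquad m=n_1r,\qquad \eta=\kappa_0/6.$$

For large $N$, $m$ is of order $N\log N$, $m\le S$, and $n_1+2r\le N$.

Give each product $n$ a *type* $\omega_n$. Each vector in $\{\pm1\}^r$ is the type of exactly $\lfloor N2^{-r}\rfloor$ products, and the remaining products have type $0$. Thus $\sum_n\omega_n=0$.

Define stock levels $\chi_q=2\eta(N+1-q)$ for $q\in[N]$. Let $\mathcal Y=\{\mathbf 1\}$, and let $\mathcal X$ consist of the vectors with $x_{\pi(q)}=\chi_q$ for a permutation $\pi$. For $a\in[n_1]$, let $t_a$ be the midpoint of $\chi_{2a-1}$ and $\chi_{2a}$.

Label $n_1$ click coordinates by $a\in[n_1]$, and $2r$ others by $(i,\varsigma)\in[r]\times\{\pm1\}$. For $g=(a,i)$, let $\xi(g,\varsigma)$ be the sum of the unit vectors labeled $a$ and $(i,\varsigma)$. These points have the first property of Step 1.

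Set $B^2=0$. Let row $n$ of $B^1$ have entry $t_a$ in column $a$, entry $\eta\varsigma\omega_{n,i}$ in column $(i,\varsigma)$, and zeros elsewhere. At $\xi((a,i),\varsigma)$, demand is

$$d_n^1=t_a+\eta\varsigma\omega_{n,i}\in[\chi_{2a},\chi_{2a-1}].$$

So $(x_n-d_n^1)^+$ equals $x_n-d_n^1$ for the products in positions $q<2a$, and vanishes for the rest. Moreover, $\sum_nd_n^1=Nt_a$. Substituting in (2),

$$\Pi=\Psi_a-k^\top\xi+3\eta\,\varsigma\sum_{q<2a}\omega_{\pi(q),i},\qquad \Psi_a=Nt_a+\sum_q\chi_q-3\sum_{q<2a}(\chi_q-t_a).$$

Set $k_a=\Psi_a-\min_{a'}\Psi_{a'}+1$, and let all other click costs be $1$. Since $3\eta=\kappa_0/2$, the second property of Step 1 holds with $V_0=\min_a\Psi_a-2$ and pattern

$$\nu_{(a,i)}=\sum_{q<2a}\omega_{\pi(q),i}. \tag{EC.8}$$

*Step 4: most sign patterns are available.* View $\nu^\star$ as $n_1$ independent uniform vectors $\nu_a^\star\in\{\pm1\}^r$. For each $a$, place an unused product of type $\nu_a^\star$ in position $2a-1$, and an unused product of type $-\nu_a^\star$ in position $2a$. Fill the other positions arbitrarily. Consecutive pairs cancel in (EC.8), so the resulting pattern is exactly $\nu^\star$.

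This placement is possible if, for every pair $\{\omega,-\omega\}$, at most $\lfloor N2^{-r}\rfloor$ indices $a$ have $\nu_a^\star=\pm\omega$. That count is binomial, with mean and variance at most $N2^{-r}/4$. Since $\lfloor N2^{-r}\rfloor\ge N2^{-r}/2$, Chebyshev's inequality bounds the failure probability for one pair by $4\cdot2^r/N$. There are $2^{r-1}$ pairs, so the placement fails with probability at most $2\cdot4^r/N\le2N^{-1/3}$.

Hence (EC.7) holds with probability at least $1-16/m-2N^{-1/3}$, which exceeds $3/4$ for large $N$. This proves (i).

*Step 5: proof of (iii) and (iv).* Let $\mathcal Z_\xi=\{\mathbf 1\}$, $\mathcal X=\{0\}$, $\mathcal Y=\{0,1\}^N$, $B^1=I$, $B^2=0$ and $k=\mathbf 1$. Let $\epsilon^1=-\epsilon^2=\zeta\mathbf 1/\sqrt N$, with $\zeta$ standard normal. Assumption 2 holds with $z_0=(\mathbf 1,0,0)$ and $K=3$, because $\mathbb Ee^{2|\zeta|/3}=2e^{2/9}\Phi(2/3)<2$. The errors satisfy the condition of Corollary 1 with $\sigma=1$. Let the history advertise one product per week, in cyclic order.

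Total demand is $y$, and (2) reduces to $\Pi=\kappa_0\zeta$. So $V\equiv0$. The clicks cannot move, so by Proposition 1 the optimal fragility is $\kappa_0$ whenever $\tau\le\max\hat V$. In that case every optimal solution has $V=\tau-\kappa\cdot(\tau/\kappa_0)$.

For (iii), $\hat\Theta=\Theta$ gives $\hat V=\kappa_0\frac1S\sum_s\zeta_s$. This reaches the target $\tau=\kappa_0\Phi^{-1}(1-\delta)/\sqrt S$ with probability $\delta$.

For (iv), let $\bar\zeta_n$ be the average of $\zeta_s$ over the weeks in which product $n$ is advertised. These averages are independent centered normals with variance $N/S$. Under least squares, column $n$ of $\hat B^1-B^1$ is $\bar\zeta_n\mathbf 1/\sqrt N$, and $\hat B^2-B^2=-(\hat B^1-B^1)$. The residuals average to zero and satisfy $\hat\epsilon_s^1=-\hat\epsilon_s^2$. Therefore

$$\hat V(0,y)=\kappa_0\sum_ny_n\bar\zeta_n,\qquad \max\hat V=\kappa_0\sum_n\bar\zeta_n^+.$$

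The last sum has mean $N\sqrt{N/(2\pi S)}$ and variance at most $N^2/S$. By Chebyshev's inequality, for large $N$ the target $\tau=\frac14\kappa_0N\sqrt{N/S}$ is feasible with probability at least $3/4$. Finally, $\Sigma^j=I/N$ gives $R(y)\le2N$, so $\tau/\kappa_0\ge\frac18\max_yR(y)\sqrt{N/S}$. $\square$
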